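# When More Search Data Hurts: The Minimax Rate of Disagreement-First Prompt Refinement on Binary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-to-Prompt (K2P) revises a prompt from cases on which the student disagrees with a teacher, and it accepts a revision only if search agreement strictly increases. Its guarantee assumes a rate of progress. We determine how much progress any proposer can make under these two rules. We consider binary tasks, a deterministic student, a prescribed starting prompt, and a known family of $N$ answer rules containing the correct one. The proposer sees source examples, feedback cases and acceptance decisions. With $R$ slots of $m$ cases each, a search set of $n$ questions is worth, in the worst case, $n_{\rm eff}=\min\{n,(mR)^2/n\}$ independent teacher-labeled examples. Precisely, suppose the teacher errs independently at a fixed rate in $(0,1/2)$, there are $n_0$ source examples, and $N$ exceeds a fixed polynomial in $mR+n_0+\log n$. Under mild conditions on the other budgets, the minimax accuracy deficit of the best generated prompt has order $\min\{1,\log N/(n_0+n_{\rm eff})\}$. Thus $n_{\rm eff}$ falls as the search set grows beyond $mR$. The lower bound allows unlimited computation and arbitrary prompts. A version of it holds for a perfect teacher, with a logarithmic loss. Showing one case per batch regardless of agreement removes the penalty for large search sets.

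## 1 Introduction

Many prompt optimizers show a model the failures of the current prompt and keep its rewrite if the score improves. K2P (Zhang et al., 2026) uses this design without labels. A teacher supplies reference answers, each feedback batch lists disagreements first, and a revision replaces the *parent* prompt only when it agrees with the teacher on more search questions. Every evaluated revision enters an archive, from which reserved questions select the deployed prompt.

Zhang et al. analyze K2P under a progress condition: up to a shortfall, each slot closes in expectation a fraction $\kappa$ of the parent's empirical deficit. With zero shortfalls, their bound is at most $(1-\kappa)^R$ plus two sampling terms, which they control by enlarging the evaluation sets. This leaves open which rates $\kappa$ a proposer can achieve, and whether the answer depends on the amount of search data.

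We show that it does. To avoid breaking what the parent already gets right, a proposer may need to see questions on which the parent agrees with the teacher. Disagreement-first feedback shows such a question only after an accepted revision has broken it, or after the disagreements run out. Strict acceptance requires every broken question to be paid for by a repaired one. A proposer that has not yet learned the task can repair only about $mR$ questions, essentially by memorizing its feedback. The questions it breaks then form a fraction of order $mR/n$ of the disagreements, so $mR$ feedback cases reveal about $(mR)^2/n$ of them.

The difficulty is to prove that no strategy does better. An acceptance decision depends on the whole search set, and prompts can encode arbitrary tests of unseen questions. Our contributions, all for the binary model of Section 3, are:

1. **A lower bound for every proposer.** For a fixed teacher error rate in $(0,1/2)$ and a sufficiently large rule family, the best archived prompt has worst-case deficit at least of order $\min\{1,\log N/(n_0+n_{\rm eff})\}$. Refinement can stall at any starting accuracy between one half and one, even with a perfect teacher.
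2. **A matching construction.** A proposer that deliberately breaks a small random set of questions attains this rate for every finite family, given two slots and $n$ at least a constant multiple of $m$.
3. **Consequences for the progress condition and the feedback rule.** Without source examples, and for $n$ between a multiple of $\log N$ and $N^{1/7}$, no proposer guarantees a shortfall-free progress rate above order $m/\sqrt{n\log N}$ (for $m\le\sqrt n$). With one case per batch chosen regardless of agreement, the deficit is $O(\log N/\min\{n,R\})$.

## 2 Related Work

**Acceptance rules and feedback composition.** Analyses of a reused evaluation set usually bound overfitting, which decreases as the set grows (Dwork et al., 2015; Blum and Hardt, 2015; Hardt, 2017). For self-improvement loops, Hamm and Zhang (2026) prove that suitable gates prevent regressions for every proposer, and Hu and Tang (2026) study selection noise. Zhou and Cheng (2026) and Koh et al. (2026) examine empirically whether reflection should see successes as well as failures. We bound the information that a gate and a feedback rule jointly let through. We know of no earlier result giving the $(mR)^2/n$ law.

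**Counterexamples and restricted feedback.** If every proposed hypothesis receives a random counterexample, $O(\log N)$ rounds suffice in the noiseless case (Angluin and Dohrn, 2017). Braverman et al. (2026) obtain the optimal number of rounds for a wider class of counterexample generators. In K2P only accepted hypotheses receive counterexamples, and we show that this can raise the number of rounds to a power of $N$. Evolvability (Valiant, 2009; Feldman, 2008) uses performance comparisons without examples. Learning from positive examples (Natarajan, 1987) uses one-sided examples without comparisons. K2P has both, and its comparisons determine which examples become visible.

**Techniques.** The hard tasks are hidden-coordinate problems of the kind used by Shamir (2014) and Braverman et al. (2016), and we use the product structure of communication protocols as they do. Lemma 1 is the entropic form of Chang's inequality (Impagliazzo et al., 2014). Lemma 3 adapts sample compression (Littlestone and Warmuth, 1986) to randomly drawn cases, in the spirit of Blanc (2023). The idea of spending assured gains on exploration appears in conservative bandits (Wu et al., 2016) and in Hardt's (2017) shifted majority attack. Lemma 5 is a variant of the standard analysis of classification noise (Angluin and Laird, 1988).

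## 3 Problem Setup

**Tasks and prompts.** A question $x=(u,z)$ consists of content $z$ and an independent tag $u$, uniform on $[0,1]$. The tag plays the role of a hash of incidental wording. A *family* consists of a set $\mathcal H$ of $N\ge2$ binary functions of $z$ and a binary *baseline* $p_\circ(z)$. A *task* specifies the distribution of $z$ and a rule $h^*\in\mathcal H$. The true answer is $y=h^*(z)$. The cached teacher answer $\tilde y$ flips $y$ independently with probability $\eta<1/2$.

The student is deterministic, so we identify a prompt with its answer function $p(x)\in\{0,1\}$. Its accuracy is $J(p)=\Pr(p(x)=y)$, and its population agreement is $\eta+(1-2\eta)J(p)$. This is the noise model in which Zhang et al. obtain no mismatch between agreement and accuracy. We admit all measurable answer functions as prompts. Our lower bounds therefore apply to every smaller prompt space containing $p_\circ$ and $\mathcal H$.

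**Construction.** There are $n_0\ge0$ source pairs and $n$ search pairs $(x_i,\tilde y_i)$, all independent. The initial bank consists of $p_\circ$ followed by $M-1$ prompts chosen by the proposer. Its earliest maximizer of search agreement is the first parent. Each of $R$ slots then proceeds as follows.

1. The proposer is shown $m$ search pairs. Each is drawn uniformly from the *pool* of questions that have not yet been shown and on which the parent disagrees with the teacher.
2. The proposer submits a revision, which enters the archive $\mathcal C$ alongside the initial bank.
3. The revision becomes the parent if its search agreement is strictly higher.

Uniform draws model K2P's round-dependent hash order. When the pool is empty, any fallback based on the search set and the history may be used, including K2P's.

**Proposers.** A proposer knows the family, $\eta$ and all budgets. It has unlimited computation, memory and randomness. It observes the source pairs, the feedback cases and the acceptance decisions. As in K2P's revision template, it receives no numerical scores.

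For $\eta=0$, the model also describes a proposer that knows every true answer but does not know the student. Read $p(x)$ as which of two procedures the prompt prescribes, and $h^*(z)$ as the one that this student executes correctly.

**Objective.** The best prompt has accuracy one, so the generation gap of Zhang et al. is

$$
\Delta_{\rm gen}=1-\max_{p\in\mathcal C}J(p).
$$

It bounds the deployed deficit from below, however the final prompt is selected. Define

$$
V=\sup_{\text{families of size }N}\ \inf_{\text{proposers}}\ \sup_{\text{tasks}}\ \mathbb E[\Delta_{\rm gen}],
\qquad s=mR,\qquad n_{\rm eff}=\min\Big\{n,\frac{s^2}{n}\Big\}.
$$

Note that $n_{\rm eff}\le s$. Logarithms are natural.

## 4 Probing: Paying for Agreement Cases with Repairs

The following proposer attains the minimax rate. It takes a constant $\beta\in(0,1/4]$. If $n_0\ge n_{\rm eff}$, it submits a rule $\hat h\in\mathcal H$ with the fewest disagreements on the source pairs. Otherwise it sets

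$$
r=\min\Big\{\Big\lfloor\frac R2\Big\rfloor,\Big\lfloor\frac{\beta^2n}{8m}\Big\rfloor\Big\},\qquad
b=mr,\qquad w=\frac b{4n},\qquad I_0=[0,w),\quad I_1=[w,2w),
$$

and proceeds in the two phases below. The other bank entries behave like $p_\circ$, and unspecified slots resubmit the parent.

### 4.1 Submitting the Probe

The first $r$ slots show $b$ cases. In slot $r$, the proposer submits the *probe*. This prompt copies the teacher on those $b$ questions, reverses the baseline on all other questions with tag in $I_0$, and follows the baseline elsewhere. It typically repairs $b$ questions and breaks at most about $b/4$, so it is accepted.

### 4.2 Recovering a Representative Sample

Give a question *type* 1 if the baseline disagrees with the teacher on it, and type 0 otherwise. Call it *marked* if it has type $a$ and tag in $I_a$ for some $a$. Each question is marked with probability $w$, whatever its content and teacher answer. Once the probe is the parent, every marked question not yet shown lies in the pool.

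The proposer keeps the marked cases shown in slots $r+1,\dots,2r$. In slot $2r$ it submits a rule $\hat h\in\mathcal H$ with the fewest disagreements on them. The archive retains $\hat h$ whether or not it is accepted.

## 5 Theoretical Analysis

**The value of the search set.** Our main result determines $V$ up to constants.

**Theorem 1 (Minimax generation gap).** *Fix $\eta\in(0,1/2)$. There are $c,C>0$, depending only on $\eta$, such that the following holds. If $R\ge2$, $M\le s$, $n\ge Cm$, and*

$$
N\ge C(s+n_0+\log n)^{12},\tag{1}
$$

*then*

$$
c\min\Big\{1,\frac{\log N}{n_0+n_{\rm eff}}\Big\}\le V\le C\min\Big\{1,\frac{\log N}{n_0+n_{\rm eff}}\Big\}.
$$

Take $n_0=0$. The rate is smallest at $n=s$. Beyond that point it grows linearly in $n$, until it reaches a constant at $n\asymp s^2/\log N$. Condition (1) involves $n$ only through its logarithm, so the result covers exponentially large search sets.

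The lower bound has three steps. Until a candidate correlates with the correct rule, every parent differs from the baseline on $O(s)$ search questions. Consequently, only $O(s^2/n)$ informative cases are shown. Finally, all acceptance decisions together carry little information about the rule. Appendix A gives the proof.

**Stalling under an accurate teacher.** The obstruction persists without teacher errors.

**Theorem 2 (Stalling at any baseline accuracy).** *Fix $\eta\in[0,1/2)$ and $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\eta$ and $\varepsilon$, such that the following holds. Suppose $M\le s$, condition (1) holds, and*

$$
n_0+n_{\rm eff}\le
\begin{cases}
c\log N,&\eta>0,\\
c\log N/\log(2+s+n_0),&\eta=0.
\end{cases}
$$

*Then some family of size $N$ has $N$ tasks, each with $J(p_\circ)=1-\varepsilon$, with this property: for every proposer, on one of these tasks,*

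$$
\Pr\Big\{\max_{p\in\mathcal C}J(p)\le1-\varepsilon+\frac1N\Big\}\ge0.8.
$$

Thus the entire archive can remain at about 51% accuracy although the teacher is perfect and a perfect prompt exists.

**From the archive to deployment.** The upper bound does not need (1), and it extends to the deployed prompt.

**Proposition 1 (Guarantee for probing).** *Let $\beta\in(0,1/4]$, $\eta\le1/2-\beta$, $R\ge2$ and $n\ge8m/\beta^2$. On every task with $\Pr(p_\circ(z)\ne\tilde y)\in[\beta,1-\beta]$, the proposer of Section 4 satisfies*

$$
\mathbb E[\Delta_{\rm gen}]\le\frac{C\log N}{n_0+n_{\rm eff}},
$$

*where $C$ depends only on $\beta$. If $p^*$ maximizes agreement over $\mathcal C$ on $n_v$ independent reserved pairs, then*

$$
\mathbb E[1-J(p^*)]\le\frac{2C\log N}{n_0+n_{\rm eff}}+\frac{12}{(1-2\eta)^2n_v}.
$$

The baseline's disagreement rate always lies in $[\eta,1-\eta]$. Taking $\beta=\min\{\eta,1/2-\eta\}$ therefore gives the upper bound in Theorem 1. For $\eta=0$, the proposition shows that the threshold in Theorem 2 is optimal up to its logarithmic factor.

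**Which progress rates are attainable.** Let $\Pi$ be a prompt space containing $p_\circ$ and $\mathcal H$. Let $d_t$ be the highest search agreement in $\Pi$ minus that of the parent after slot $t$. With zero shortfalls, the progress condition of Zhang et al. reads

$$
\mathbb E[d_{t-1}-d_t]\ge\kappa\,\mathbb E[d_{t-1}].\tag{2}
$$

**Corollary 1 (Progress slows as the search set grows).** *Fix $\eta\in(0,1/2)$, and let $M=1$ and $n_0=0$. There are $c,C>0$, depending only on $\eta$, and a family of each size $N$ such that the following holds for every such $\Pi$. Let $C\log N\le n\le N^{1/7}$, $m\le\sqrt n$ and $R=\lfloor c\sqrt{n\log N}/m\rfloor$. If a proposer satisfies (2) for all $t\le R$ on every task, then*

$$
\kappa\le\frac{Cm}{\sqrt{n\log N}}.
$$

The conditional theorem of Zhang et al. remains valid. The corollary shows that its terms cannot be controlled separately in the worst case: enlarging the search set to reduce optimism lowers the attainable $\kappa$.

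**Changing the feedback rule.** A small change removes the penalty.

**Proposition 2 (One case regardless of agreement).** *Fix $\eta\in[0,1/2)$. Suppose that in each slot $t\le n$, one feedback case is replaced by the $t$-th search pair. Then some proposer has, on every task,*

$$
\mathbb E[\Delta_{\rm gen}]\le\frac{C\log N}{n_0+\min\{n,R\}},
$$

*where $C$ depends only on $\eta$.*

For example, take $m=3$, $M=1$, $n_0=0$ and $n=\lfloor N^{1/7}\rfloor$, with $\eta$ and $\varepsilon$ fixed. Halving the baseline's error takes $O(\log N)$ slots under the modified rule. Under disagreement-first feedback it takes $\Omega(N^{1/14})$ slots in the worst case, by Theorem 2.

**Scope.** These are worst-case results, and the constants and the exponent in (1) are not optimized. The hard questions have $N$ attributes each. The model omits decoding noise and any information in worked solutions beyond their answers. The lower bounds use the prescribed baseline, and the probe needs room to store $O(s)$ cases. Discarding all but $s$ search questions before refinement also removes the penalty. Zhang et al. report no consistent benefit from a larger search set, but our theorems do not establish the cause of that observation.

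## 6 Conclusion

Disagreement-first feedback and strict acceptance together limit what a proposer can learn about the questions its prompt already handles. For binary tasks with a noisy teacher and a large rule family, they reduce $n$ search questions to an effective sample of $\min\{n,(mR)^2/n\}$, and a simple probe attains this limit. The exact logarithmic factor for a perfect teacher and the rate under stochastic decoding remain open.

## References

- Angluin, D. and Dohrn, T. (2017). The power of random counterexamples. *ALT*.
- Angluin, D. and Laird, P. (1988). Learning from noisy examples. *Machine Learning* 2.
- Blanc, G. (2023). Subsampling suffices for adaptive data analysis. *STOC*.
- Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
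- Braverman, M., Livni, R., Mansour, Y., Moran, S. and Nissim, K. (2026). Learning from equivalence queries, revisited. arXiv:2604.04535.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Feldman, V. (2008). Evolvability from learning algorithms. *STOC*.
- Hamm, J. and Zhang, Y. (2026). TAME: A unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416.
- Hardt, M. (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hu, L. and Tang, Y. (2026). The winner's curse in LLM self-improvement loops: Selection noise, lock-in, and acceptance rules. arXiv:2610.09239.
- Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28.
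- Koh, D. et al. (2026). Contrastive reflection for iterative prompt optimization. arXiv:2606.30840.
- Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.
- Natarajan, B. K. (1987). On learning Boolean functions. *STOC*.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Valiant, L. (2009). Evolvability. *J. ACM* 56.
- Wu, Y., Shariff, R., Lattimore, T. and Szepesvári, C. (2016). Conservative bandits. *ICML*.
- Zhang, Y., Lu, H., Zhong, W. and Ma, P. (2026). K2P: Label-free knowledge to prompt distillation. arXiv:2609.38898.
- Zhou, X. and Cheng, L. (2026). What should the reflector see? An empirical study of evidence in reflective prompt optimization. arXiv:2609.32452.

## Appendix A: Lower Bounds

Selecting the first parent is equivalent to submitting the other $M-1$ bank entries in order under strict acceptance, with no feedback. We let the proposer see these decisions too. Since $M\le s$, a run has at most $2s$ *candidates* after the baseline. We extend the proposer arbitrarily to all histories.

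### A.1 Hard Tasks and Neutral Prompts

Fix $\eta\in[0,1/2)$ and $\varepsilon\in(0,1/2)$. Put $\nu=\eta+(1-2\eta)\varepsilon$, and let $\beta>0$ satisfy $\beta\le\nu\le1/2-\beta$. Then

$$
(1-2\eta)(1-2\varepsilon)=1-2\nu\ge2\beta.
$$

In Appendices A.1–A.3, constants depend only on $\beta$. Define

$$
T=s+n_0+\frac1\varepsilon,\qquad
\rho_0=\frac{\varepsilon\eta}{1-\nu},\qquad
\rho_1=\frac{\varepsilon(1-\eta)}{\nu},\qquad
\rho=\min\Big\{\rho_1,1-\frac1T\Big\},\qquad
L=\frac{1-\rho_0}{1-\rho}.
$$

We have $\rho_0\le\varepsilon\le\rho\le\rho_1$, and both $\rho$ and $1-\rho$ are at least $1/T$.

Let $z\in\{0,1\}^N$, let $\mathcal H$ be the coordinate functions, and let $p_\circ\equiv0$. In task $\theta\in[N]$, the true answer is $z_\theta$. The coordinates are independent, with $z_\theta\sim\mathrm{Ber}(\varepsilon)$ and all others $\mathrm{Ber}(\rho)$. Write $P_\theta$ for probability under this task. The baseline has accuracy $1-\varepsilon$. We call $\tilde y$ the *label*, and say that $q$ *flips* $x$ if $q(x)=1$.

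Let $\mu=\mathrm{Unif}[0,1]\otimes\mathrm{Ber}(\rho)^N$. Under the reference law $P_0$, questions have law $\mu$ and labels are independent $\mathrm{Ber}(\nu)$ variables. Since $P_\theta(\tilde y=1)=\nu$ and $P_\theta(z_\theta=1\mid\tilde y=a)=\rho_a$, the likelihood ratio of one pair is $\ell_{\tilde y}(z_\theta)$, where

$$
\ell_a(1)=\frac{\rho_a}{\rho},\qquad \ell_a(0)=\frac{1-\rho_a}{1-\rho}.
$$

These factors satisfy

$$
\ell_0\le L,\qquad 1\le L\le T,\qquad \ell_1\le(1-1/T)^{-1}\le4^{1/T}\le T.\tag{A1}
$$

Thus the baseline's disagreements, which have label 1, carry almost no information about $\theta$.

**Lemma 1.** *If $\mu(A)>0$, then $\sum_\theta\big(\mu(z_\theta=1\mid A)-\rho\big)^2\le\frac12\log\frac1{\mu(A)}$.*

*Proof.* The relative entropy of $\mu(\cdot\mid A)$ with respect to $\mu$ is $\log(1/\mu(A))$. Because $\mu$ is a product measure, this is at least the sum of the relative entropies of the coordinate marginals. Apply Pinsker's inequality to each. ∎

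Call $q$ *$\theta$-neutral* if

$$
P_\theta(q(x)=1)\le\frac1{nN}
\qquad\text{or}\qquad
\big|\mu(z_\theta=1\mid q=1)-\rho\big|\le\beta\rho(1-\rho),
$$

where $x$ is a fresh question. The baseline is $\theta$-neutral for every $\theta$.

**Lemma 2.** *Fix a prompt $q$ and put $\lambda=\beta/10$.*

*(a) The prompt fails to be $\theta$-neutral for at most $2\beta^{-2}T^2\log(nNT)$ values of $\theta$.*

*(b) If it is $\theta$-neutral, then $J(q)\le1-\varepsilon+1/N$ on task $\theta$.*

*(c) Suppose it is $\theta$-neutral. For at most $n$ independent pairs from task $\theta$, let $F=\sum_iq(x_i)$ and $G=\sum_iq(x_i)(2\tilde y_i-1)$. Then $\mathbb E\,e^{\lambda G+\lambda^2F}\le e$.*

Here $F$ counts flips, and $G$ is the net number of agreements gained over the baseline.

*Proof.* (a) The density of $x$ under $P_\theta$ with respect to $\mu$ is $\varepsilon/\rho$ or $(1-\varepsilon)/(1-\rho)$, and so is at most $T$. If neutrality fails for some $\theta$, then $\mu(q=1)>1/(nNT)$. Since $\rho(1-\rho)\ge1/(2T)$, each such $\theta$ contributes more than $\beta^2/(4T^2)$ to the sum in Lemma 1.

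(b), (c) Under the first alternative in the definition, (b) is immediate. Also, one pair contributes a factor of at most $1+1/n$ to the expectation in (c).

Under the second alternative, put $f=\mu(q=1)$. Then

$$
P_\theta(q=1,y=1)\in(1\pm\beta)\varepsilon f,\qquad
P_\theta(q=1,y=0)\in(1\pm\beta)(1-\varepsilon)f.
$$

The second probability exceeds the first by at least $(1-2\varepsilon-\beta)f\ge(1-2\varepsilon)f/2$. Hence $J(q)\le J(p_\circ)$, which proves (b).

Let $f_a=P_\theta(q=1,\tilde y=a)$. Teacher noise multiplies the preceding difference by $1-2\eta$, so $f_0-f_1\ge\beta f$. Also $f_0+f_1\le2f$. Using $e^t\le1+t+t^2$ at $t=\pm\lambda+\lambda^2$, one pair contributes a factor of at most

$$
1-\lambda(f_0-f_1)+5\lambda^2(f_0+f_1)\le1-\lambda\beta f+10\lambda^2f=1.\qquad∎
$$

### A.2 Strict Acceptance Limits Damage

Let $B=C_1s$, where the integer $C_1$ is chosen in Lemma 3. Call a prompt *wide* if it flips more than $B$ search questions. Let $\mathcal E$ be the event that at least $\beta n/2$ search labels equal 1.

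For Lemmas 3 and 4, assume $n\ge C_2s$. Here $C_2\ge1$ is large enough that $B+s\le\beta n/4$ and $P_\theta(\mathcal E^c)\le e^{-\beta n/8}\le0.01$. On $\mathcal E$, the pool of a parent that is not wide contains every label-1 question that is neither flipped nor already shown. Therefore

$$
|\text{pool}|\ge\beta n/2-B-s\ge\beta n/4.\tag{A2}
$$

**Lemma 3.** *For sufficiently large $C_1$ and every $\theta$, the following event has $P_\theta$-probability at most $0.01$: $\mathcal E$ holds, some wide candidate is accepted, and the first such candidate is $\theta$-neutral.*

*Proof.* Condition on the source pairs and the proposer's random seed. Fix $j\le2s$, and let $t\le s$ be the number of cases shown before candidate $j$. Take an ordered tuple $I$ of $t$ distinct indices and a decision string $v\in\{0,1\}^{j-1}$. Let $q_{I,v}$ be the candidate that would be issued after seeing the pairs indexed by $I$ and the decisions $v$. It is independent of the other $n-t$ pairs.

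Let $\mathcal A_{I,v}$ be the event that $q_{I,v}$ is $\theta$-neutral, is wide, and has higher search agreement than the baseline. On this event, the other $n-t$ pairs have $F\ge B-s$ and $G\ge-s$. Conditioning on the pairs in $I$, Lemma 2(c) and Markov's inequality give

$$
P_\theta(\mathcal A_{I,v})\le\exp\{1+\lambda s-\lambda^2(B-s)\}.
$$

Suppose the event of the lemma occurs at candidate $j$. Then $\mathcal A_{I,v}$ holds for the tuple and decisions that actually occurred, and no parent was wide during those $t$ draws. Given any search set in $\mathcal E$, (A2) bounds the probability of drawing a specified tuple under such parents by $(4/(\beta n))^t$.

Sum over at most $n^t$ tuples, then over $v$ and $j$, using $\sum_{j\le2s}2^{j-1}\le4^s$. The total is at most

$$
(16/\beta)^s\exp\{1+\lambda s-\lambda^2(B-s)\},
$$

which is at most $0.01$ for large $C_1$. ∎

The draw probabilities cancel the factor $n^t$. A direct compression bound would have lost a factor $\log n$ in $B$.

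### A.3 What a Run Reveals

Define the *capped run* using the same data and randomness as the actual run. It does nothing if $\mathcal E$ fails. Otherwise it follows the protocol, except that it rejects every wide candidate.

**Lemma 4.** *With $k=400sB/(\beta n)$,*

$$
\frac1N\sum_\theta P_\theta\{\text{the capped run issues a candidate that is not }\theta\text{-neutral}\}
\le0.01+\frac{CT^6L^{n_0+k}\log(nNT)}N.
$$

*Proof.* **Few label-0 cases are shown.** A label-0 question is in the pool only if the parent flips it. By (A2), each draw has label 0 with conditional probability at most $4B/(\beta n)$. By Markov's inequality, more than $k$ such cases are shown with $P_\theta$-probability at most $0.01$.

**An enlarged record.** We describe the capped run by a record that contains everything the proposer sees. Initially it holds the source pairs, all search labels, the proposer's seed, and the independent random variables that drive the draws. It grows by *postings* of two kinds.

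- When a candidate $q$ is issued, post the bits $q(x_1),q(x_2),\dots$ one at a time. Stop after $B+1$ ones or after all $n$ bits.
- When question $i$ is drawn for feedback, post $x_i$ and call $i$ *opened*.

The bits reveal whether $q$ is wide. If it is not, they reveal all of its search answers. The record therefore determines each decision, each drawn index and each subsequent candidate. The number of postings is bounded, and we hold the record constant after the run ends.

Each posting is a function of a single $x_i$, with both the index and the function determined by the earlier record. By induction, under $P_0$ and given the record, the unopened questions are independent with laws $\mu(\cdot\mid A_i)$. Here $A_i$ is the set of questions consistent with the bits posted about $x_i$. We freeze $A_i$ when $i$ is opened.

Write $z_{i\theta}$ for coordinate $\theta$ of question $i$, and set

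$$
X_{i\theta}=\mathbb E_\mu[\ell_{\tilde y_i}(z_\theta)\mid A_i]-1
=\big(\ell_{\tilde y_i}(1)-\ell_{\tilde y_i}(0)\big)\big(\mu(z_\theta=1\mid A_i)-\rho\big).
$$

Conditional independence gives the likelihood ratio of the record under $P_\theta$ against $P_0$:

$$
\Lambda_\theta=\prod_{i\text{ source or opened}}\ell_{\tilde y_i}(z_{i\theta})\ \prod_{i\text{ unopened}}(1+X_{i\theta}).\tag{A3}
$$

**The posted bits say little about a typical $\theta$.** Under $P_0$, the conditional probability of a bit about an unopened question is the ratio of the new and old values of $\mu(A_i)$. A bit about an opened question has conditional probability one. Hence the final value of $\sum_i\log(1/\mu(A_i))$ is the sum of the negative log conditional probabilities of all posted bits.

Given the earlier record, the expected contribution of one candidate is the entropy of its block of bits. This block is determined by the positions of at most $B+1$ ones, so its entropy is at most $(B+1)\log(n+1)$. By Lemma 1 and (A1), at the end of the run,

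$$
\sum_\theta\sum_i\mathbb E_0X_{i\theta}^2\le\frac{T^2}2\cdot2s(B+1)\log(n+1).
$$

Under $P_0$, each $X_{i\theta}$ is a martingale started at zero. Each posting changes $X_{i\theta}$ for at most one $i$, so for fixed $\theta$ these martingales are orthogonal. Thus

$$
Y_\theta=\Big(\sum_iX_{i\theta}\Big)^2+4s\sum_iX_{i\theta}^2
$$

is a nonnegative submartingale with $\mathbb E_0Y_\theta=(1+4s)\sum_i\mathbb E_0X_{i\theta}^2$. Doob's inequality yields

$$
\frac1N\sum_\theta P_0\{Y_\theta\text{ ever exceeds }1\}\le\frac{CT^5\log(n+1)}N.\tag{A4}
$$

The law of the run under $P_0$ does not involve $\theta$. So Lemma 2(a) also gives

$$
\frac1N\sum_\theta P_0\{\text{some candidate is not }\theta\text{-neutral}\}\le\frac{CT^3\log(nNT)}N.\tag{A5}
$$

**Change of measure.** Let $\sigma$ be the first time at which one of the following happens: $Y_\theta>1$; more than $k$ label-0 questions have been opened; or a candidate that is not $\theta$-neutral is issued. This is a stopping time for the record.

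Suppose $Y_\theta\le1$ and at most $k$ label-0 questions are opened. Then every $|X_{i\theta}|\le1/2$. At most $s$ questions are opened, so Cauchy–Schwarz gives $|\sum_{i\text{ opened}}X_{i\theta}|\le1/2$. Hence $\sum_{i\text{ unopened}}X_{i\theta}\le3/2$. The first product in (A3) has at most $T$ factors with label 1 and at most $n_0+k$ with label 0. By (A1),

$$
\Lambda_\theta\le4e^{3/2}L^{n_0+k}\le18L^{n_0+k}.
$$

This bound holds at time zero and at all times before $\sigma$. The next posting changes at most one factor, from a value of at least $1/2$ to a value of at most $T$. So $\Lambda_\theta\le36TL^{n_0+k}$ at time $\sigma$, whenever $\sigma$ is finite.

Suppose a candidate that is not $\theta$-neutral is issued. Then either more than $k$ label-0 cases are shown, or $\sigma$ is triggered by its first or third condition. The former event has $P_\theta$-probability at most $0.01$. The latter is determined by the record at time $\sigma$, so its $P_\theta$-probability is at most $36TL^{n_0+k}$ times its $P_0$-probability. Average over $\theta$ and apply (A4) and (A5). ∎

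**Proposition 3.** *There is $C_3\ge1$, depending only on $\beta$, such that for every $n$ and every proposer, some task $\theta$ has the following property. With probability at least*

$$
0.97-\frac{C_3T^6L^{\,n_0+C_3n_{\rm eff}}\log(nNT)}N,\tag{A6}
$$

*every archived prompt is $\theta$-neutral and, if $n\ge C_2s$, no parent is wide.*

*Proof.* Suppose $n\ge C_2s$. On $\mathcal E$, the actual and capped runs coincide until the actual run first accepts a wide candidate, and both runs issue that candidate. Exclude $\mathcal E^c$ and the events of Lemmas 3 and 4. Then no wide candidate is accepted, the runs coincide throughout, and all candidates are $\theta$-neutral. Since $k$ is a constant multiple of $s^2/n=n_{\rm eff}$, averaging over $\theta$ proves (A6).

Suppose $n<C_2s$. Then $n\le C_2^2n_{\rm eff}$ and $n_0+n\le C_2T$. By (A1), the likelihood ratio of all the data is at most $4^{C_2}L^{n_0+C_2^2n_{\rm eff}}$. Bound (A5) also holds for the actual run, since it uses only Lemma 2(a). Multiplying the two bounds proves the claim. ∎

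### A.4 Proofs of the Main Lower Bounds

Suppose that

$$
T=O(s+n_0)\qquad\text{and}\qquad L^{\,n_0+C_3n_{\rm eff}}\le N^{1/4}.\tag{A7}
$$

Under (1), we then have $T^6=O(N^{1/2})$ and $\log(nNT)=O(N^{1/12})$. The fraction in (A6) is $O(N^{-1/6})$. So (A6) is at least $0.8$ once the constant in (1) is large enough.

*Proof of the lower bound in Theorem 1.* Take

$$
\beta=\min\Big\{\eta,\frac{1-2\eta}4\Big\},\qquad
\varepsilon=\frac{\eta}{8C_3}\min\Big\{1,\frac{\log N}{n_0+n_{\rm eff}}\Big\}.
$$

Since $\varepsilon\le1/4$, we have $\beta\le\nu\le1/2-\beta$. Since $n_{\rm eff}\le s$, we have $1/\varepsilon=O(s+n_0)$. Also $\rho\le\rho_1\le\varepsilon/\eta\le1/2$, so $L\le(1-\rho)^{-1}\le e^{2\varepsilon/\eta}$. These bounds give (A7).

By Proposition 3 and Lemma 2(b), some task has $\Delta_{\rm gen}\ge\varepsilon-1/N$ with probability at least $0.8$. Condition (1) gives $1/N\le\varepsilon/2$, so $V\ge0.4\varepsilon$. ∎

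*Proof of Theorem 2.* Take $\beta=\min\{\nu,1/2-\nu\}$. As $\varepsilon$ is fixed, $T=O(s+n_0)$. If $\eta>0$, then $L\le(1-\rho_1)^{-1}$, a constant. If $\eta=0$, then $\log L\le\log T=O(\log(2+s+n_0))$. In both cases the hypothesis gives (A7) for small $c$. Apply Proposition 3 and Lemma 2(b). ∎

*Proof of Corollary 1.* Take $\varepsilon=1/4$ and $\gamma=1-2\eta$. Choose $c$ small and then $C$ large, which also makes $n$ and $N$ large. We have $s\le c\sqrt{n\log N}$, so $n_{\rm eff}\le c^2\log N$ and (A7) holds as in Theorem 2. The bound $n\le N^{1/7}$ gives (1). The bound $n\ge C\log N$ gives $n\ge C_2s$ and $B/n\le\gamma/16$.

By Proposition 3, on some task the final parent is not wide with probability at least $0.8$. Its search agreement then exceeds the baseline's by at most $\gamma/16$. The correct rule's advantage over the baseline has mean $\gamma/4$. By Chebyshev's inequality, it is at least $\gamma/8$ with probability at least $0.9$. Hence $\mathbb E[d_R]\ge0.7\gamma/16$.

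Condition (2) gives $\mathbb E[d_R]\le e^{-\kappa R}$, so $\kappa\le\log(23/\gamma)/R$. Finally, $m\le\sqrt n$ and large $N$ give $R\ge c\sqrt{n\log N}/(2m)$. ∎

## Appendix B: Upper Bounds

Write $\mathrm{err}(p)=1-J(p)$, and let $Q$ be the law of $(z,\tilde y)$. Constants depend only on $\beta\in(0,1/4]$, and $\eta\le1/2-\beta$.

### B.1 Learning from a Nearly Representative Sample

**Lemma 5.** *Let $k>0$. Take independent pairs whose laws sum to a measure between $(1-\beta)kQ$ and $(1+\beta)kQ$. If $\hat h\in\mathcal H$ has the fewest disagreements on them, then*

$$
\mathbb E[\mathrm{err}(\hat h)]\le\frac{32(1+\log N)}{\beta^2k}.
$$

*Proof.* Fix $h$ with $\mathrm{err}(h)=\alpha$. Let $W_+$ count the pairs with $h^*=\tilde y\ne h$, and let $W_-$ count those with $h=\tilde y\ne h^*$. Then

$$
\mathbb E[W_+-W_-]\ge k\alpha\big[(1-\beta)(1-\eta)-(1+\beta)\eta\big]\ge\frac{\beta k\alpha}2,
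\qquad
\mathbb E[W_++W_-]\le2k\alpha.
$$

With $\lambda=\beta/8$, independence and $e^t\le1+t+t^2$ for $|t|\le1$ give

$$
\Pr(W_+\le W_-)\le\mathbb E\,e^{-\lambda(W_+-W_-)}
\le e^{k\alpha(-\lambda\beta/2+2\lambda^2)}=e^{-\beta^2k\alpha/32}.
$$

Hence $\Pr(\mathrm{err}(\hat h)>t)\le\min\{1,Ne^{-\beta^2kt/32}\}$. Integrate over $t$. ∎

*Proof of Proposition 2.* Before its last revision, the proposer has seen the source pairs and the first $\min\{n,R\}$ search pairs. These are independent with law $Q$. Apply Lemma 5 with $\beta=\min\{1/4,1/2-\eta\}$ and submit $\hat h$. ∎

### B.2 Analysis of the Probe

*Proof of Proposition 1.* If $n_0\ge n_{\rm eff}$, the generation bound follows from Lemma 5 applied to the source pairs. Suppose $n_0<n_{\rm eff}$. The budget assumptions give $r\ge1$ and

$$
\tfrac13\min\{s,\beta^2n/8\}\le b\le\beta^2n/8.
$$

In particular, $b\ge b^2/n\ge c\,n_{\rm eff}$.

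**The probe is accepted.** Let $\pi_a\ge\beta$ be the probability of type $a$, and put $\xi=\beta/4$. Consider four events:

1. At least $\beta n/2$ search questions have type 1.
2. Fewer than $b/2$ search tags lie in $I_0$.
3. For each $a$, the number of marked questions of type $a$ lies in $(1\pm\xi)\pi_ab/4$.
4. At most $\xi\beta b/4$ marked questions are shown in the first $r$ slots.

Since $nw=b/4$, Chernoff bounds show that the first three fail with probability at most $Ce^{-cb}$. Given types satisfying event 1, the first $b$ draws are distinct type-1 questions chosen independently of the tags. The count in event 4 is then $\mathrm{Bin}(b,w)$, with mean $b^2/(4n)\le\xi\beta b/8$. So all four events hold with probability at least $1-Ce^{-cb}$.

On these events, the probe gains at least $b$ agreements and loses fewer than $b/2$. It is accepted.

**The retained cases are nearly representative.** The probe's pool has size $P$, where

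$$
b\le\beta n/2-3b/2\le P\le n.
$$

By events 3 and 4, the number of marked questions of type $a$ in this pool lies in $(1\pm2\xi)\pi_ab/4$. The next $r$ slots show a uniformly random $b$-subset of the pool.

Put $k=b^2/(4P)\ge b^2/(4n)$. The number $k_a$ of retained cases of type $a$ is hypergeometric, with mean in $(1\pm2\xi)\pi_ak$. Chernoff bounds also hold for sampling without replacement (Hoeffding, 1963). Hence, except with probability $Ce^{-cb^2/n}$,

$$
k_a\in(1\pm4\xi)\pi_ak=(1\pm\beta)\pi_ak,\qquad a=0,1.
$$

The intersection of all these events depends only on the tags, the types and the draw randomness. On that intersection, so do the retained indices. Given these variables, the retained pairs are independent, and each pair of type $a$ has law $Q_a=Q(\cdot\mid\text{type }a)$. Since $Q=\pi_0Q_0+\pi_1Q_1$, Lemma 5 applies. Therefore

$$
\mathbb E[\Delta_{\rm gen}]\le\mathbb E[\mathrm{err}(\hat h)]
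\le\frac{C\log N}{n_{\rm eff}}+Ce^{-cn_{\rm eff}}
\le\frac{C'\log N}{n_0+n_{\rm eff}}.
$$

**Reserved selection.** In both branches of the proposer, the archive contains at most two answer functions besides $\hat h$. Condition on the archive, and let $q$ be one of them with $\mathrm{err}(q)>2\,\mathrm{err}(\hat h)$.

On a reserved pair, the agreement indicator of $\hat h$ minus that of $q$ has mean at least $(1-2\eta)\,\mathrm{err}(q)/2$. Its second moment is $\Pr(q\ne\hat h)\le\frac32\mathrm{err}(q)$. By Chebyshev's inequality, $q$ is selected with probability at most

$$
\frac6{(1-2\eta)^2\,n_v\,\mathrm{err}(q)}.
$$

Multiply by $\mathrm{err}(q)$ and sum over the at most two such prompts. Any other selection has error at most $2\,\mathrm{err}(\hat h)$. Taking expectations proves the second bound. ∎
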